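# A short proof of the existence and uniqueness of the central path for degenerate nonlinear semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okuno proved that a unique smooth primal-dual central path leads to any KKT point of a nonlinear semidefinite optimization problem that satisfies strict complementarity, the enhanced second-order sufficient condition, and the Mangasarian–Fromovitz constraint qualification. The dual part of this path tends to the analytic center of the multiplier set. We give a short proof of this theorem under the same hypotheses. After passing to a Schur complement and substituting $x=x^*+\mu\xi$, the equations of the path become regular at $\mu=0$, so that the implicit function theorem applies at the end point itself. We also reprove the unique solvability of the Newton equation, on a larger region. As by-products, we confirm Okuno's conjecture on the limit of the primal tangent and show that the second-order condition is needed at only one multiplier.

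**Key words:** nonlinear semidefinite optimization, central path, analytic center, degeneracy, implicit function theorem

## 1. Introduction

This paper is about the nonlinear semidefinite optimization problem (NSDP)

$$\text{minimize } f(x)\quad\text{subject to}\quad G(x)\succeq O,\quad h(x)=0. \tag{1.1}$$

The maps $f:\mathbb R^n\to\mathbb R$, $G:\mathbb R^n\to\mathbb S^m$ and $h:\mathbb R^n\to\mathbb R^s$ are of class $C^2$, where $\mathbb S^m$ is the space of real symmetric matrices of order $m$.

Interior-point methods approach a Karush–Kuhn–Tucker (KKT) point $x^*$ along the central path, a curve indexed by a barrier parameter $\mu>0$. Yamashita and Yabe [12] showed that the Jacobian of the KKT system is nonsingular under strict complementarity, second-order sufficiency and nondegeneracy. The path then comes directly from the implicit function theorem. Without nondegeneracy, the multipliers need not be unique, and this argument fails.

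For nonlinear programs, the degenerate case was treated by Wright and Orban [11] and by Grossmann, Klatte and Kummer [3]. For linear semidefinite programs with a strictly complementary solution, Luo, Sturm and Zhang [5] proved convergence to the analytic center, and Halická [4] proved that the path is analytic at $\mu=0$.

The theorem for (1.1) is due to Okuno [6, Theorem 4], whose proof is the only one we know. It constructs local minimizers of the barrier function and determines their asymptotics. It then parametrizes the manifold $h=0$, bounds the reduced barrier Hessian from below on a family of shrinking balls, and joins local arcs into a path. This takes ten propositions and three preliminary theorems.

### Contribution

1. We prove Okuno's theorem by applying the implicit function theorem at $\mu=0$ to a rescaled system (Theorem 1). The proof needs one Jacobian computation and one compactness argument. It uses no barrier minimizers, parametrization of $h=0$, barrier Hessian estimates, or joining of arcs.
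2. We give a short proof of his second main result [6, Theorem 5], on the Newton equation, for a larger region (Theorem 2).

Section 4 records two by-products, which these proofs do not use.

The ingredients have the following origins. Reduction to a Schur complement is standard in the second-order theory of the NSDP; see Bonnans and Shapiro [1], and also [2, 9]. Dividing the vanishing variables by $\mu$ before using the implicit function theorem is the method of Stoer and Wechs [10], Halická [4], and Preiß and Stoer [8] for problems with linear data. We combine it with a Lyapunov–Schmidt splitting of the stationarity equation. Proposition 1 is [6, Proposition 1], and Proposition 3 streamlines the normalization argument of [6, Proposition 3], which follows [11]. We prove all of these steps here and assume no result of [6].

### Notations and terminologies

We write $X\succeq O$ and $X\succ O$ for positive semidefiniteness and definiteness. Further, $X\bullet Y=\operatorname{tr}(XY)$, $\mathcal L_XY=XY+YX$, and $X^\dagger$ is the Moore–Penrose inverse. Norms are Euclidean or Frobenius norms. The derivative of a map $\phi$ is $D\phi(x)$, its adjoint is $D\phi(x)^*$, and $\nabla h=Dh^\top$. Blocks of order zero are allowed; they count as positive definite with determinant one.

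### Organization of the paper

Section 2 collects the definitions, and Section 3 proves the two theorems. Section 4 states the by-products, which are proved in the appendix.

## 2. Preliminaries

### 2.1. KKT conditions for NSDP

For $w=(x,Y,z)\in\mathbb R^n\times\mathbb S^m\times\mathbb R^s$, let $L(w)=f(x)-G(x)\bullet Y+h(x)^\top z$. The KKT conditions are

$$\nabla_xL(w)=0,\quad h(x)=0,\quad G(x)\succeq O,\quad Y\succeq O,\quad G(x)\bullet Y=0 .$$

Fix a KKT point $x^*$, and let $\Lambda(x^*)$ be its set of multipliers $(Y,z)$. The *Mangasarian–Fromovitz constraint qualification* (MFCQ) requires that $\nabla h(x^*)$ have full column rank and that some $d^0$ satisfy

$$G(x^*)+DG(x^*)d^0\succ O,\qquad \nabla h(x^*)^\top d^0=0 .$$

All notions in this paper are invariant under conjugating $G$ and $Y$ by a fixed orthogonal matrix. We may therefore assume that

$$G=\begin{bmatrix}G_{11}&G_{12}\\G_{12}^\top&G_{22}\end{bmatrix},\qquad G_{11}(x^*)=O,\quad G_{12}(x^*)=O,\quad G_{22}(x^*)\succ O,$$

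where $G_{11}$ has order $p=\dim\operatorname{Ker}G(x^*)$. The conditions $Y\succeq O$ and $G(x^*)\bullet Y=0$ then say that $Y=\operatorname{diag}(Z,O)$ with $Z\in\mathbb S^p$ and $Z\succeq O$.

### 2.2. Strict complementarity and the second-order condition

*Strict complementarity* (SC) means that $G(x^*)+Y\succ O$ for some $(Y,z)\in\Lambda(x^*)$. The critical cone and the sigma term are given by

$$\mathcal C=\{d:\ \nabla f(x^*)^\top d=0,\ \nabla h(x^*)^\top d=0,\ DG_{11}(x^*)d\succeq O\},$$

$$d^\top\Omega(Y)d=2\,Y\bullet\big(WG(x^*)^\dagger W\big),\qquad W=DG(x^*)d .$$

The *enhanced second-order sufficient condition* (ESOSC) is

$$d^\top\big(\nabla^2_{xx}L(x^*,Y,z)+\Omega(Y)\big)d>0\quad\text{for all }(Y,z)\in\Lambda(x^*),\ d\in\mathcal C\setminus\{0\}. \tag{2.1}$$

### 2.3. BKKT conditions and central path

A *barrier KKT (BKKT) triplet* with parameter $\mu>0$ is a solution $w$ of

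$$\nabla_xL(w)=0,\quad h(x)=0,\quad G(x)\succ O,\quad Y=\mu G(x)^{-1}.$$

A *central path* is a continuous curve $\mu\mapsto w(\mu)$ of such triplets.

### 2.4. Implicit function theorem

We use the version in which the parameter enters only continuously [7, Theorem 5.2.4]. Let $\Phi(\theta,\mu)$ map an open subset of $\mathbb R^\nu\times\mathbb R$ to $\mathbb R^\nu$, with $\Phi$ and $D_\theta\Phi$ continuous. Suppose that $\Phi(\theta^*,0)=0$ and that $D_\theta\Phi(\theta^*,0)$ is nonsingular. Then $\theta^*$ has a neighborhood $\mathcal V$ in which $\Phi(\cdot,\mu)$ has exactly one zero $\theta(\mu)$ for all small $|\mu|$, and $\theta(\cdot)$ is continuous.

By the usual version of the theorem, $\theta(\cdot)$ is $C^1$ wherever $\Phi$ is $C^1$ and $D_\theta\Phi$ is nonsingular.

## 3. Main analysis

### 3.1. Assumptions and outline of analysis

The following assumption, which is that of [6], is in force throughout this section.

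**Assumption 1.** The SC, the ESOSC and the MFCQ hold at $x^*$.

The main theorem will follow from three claims.

- **Claim (i).** Near $x^*$, the BKKT conditions can be written with a constraint map that vanishes at $x^*$. The sigma term then becomes part of an ordinary Hessian.
- **Claim (ii).** After the substitution $x=x^*+\mu\xi$, this system extends to $\mu=0$. There it has exactly one solution, at which its Jacobian is nonsingular.
- **Claim (iii).** In the new variables, every sequence of BKKT triplets with $x\to x^*$ and $\mu\to0$ converges to that solution.

### 3.2. Proof of Claim (i): reduction to a Schur complement

On an open ball $\mathcal B$ around $x^*$ where $G_{22}\succ O$, define the $C^2$ maps

$$S=G_{11}-G_{12}G_{22}^{-1}G_{12}^\top,\quad g=\log\det G_{22},\quad T=\begin{bmatrix}I\\-G_{22}^{-1}G_{12}^\top\end{bmatrix},\quad N=\operatorname{diag}(O,G_{22}^{-1}).$$

Block elimination shows that $G\succ O$ if and only if $S\succ O$, and in that case

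$$\log\det G=\log\det S+g,\qquad G^{-1}=TS^{-1}T^\top+N. \tag{3.1}$$

For $\lambda=(Z,z)\in\mathbb S^p\times\mathbb R^s$, put

$$c(x)=(S(x),-h(x)),\quad \ell(x,\lambda)=f(x)-\langle\lambda,c(x)\rangle,\quad J=Dc(x^*),\quad H(\lambda)=\nabla^2_{xx}\ell(x^*,\lambda).$$

Note that $c(x^*)=0$.

**Lemma 1.**

1. *Let $x\in\mathcal B$ and $\mu>0$. Then $(x,Y,z)$ is a BKKT triplet if and only if $Y=T(x)ZT(x)^\top+\mu N(x)$ for some $Z\succ O$ such that $\lambda=(Z,z)$ satisfies*
$$\nabla_x\ell(x,\lambda)=\mu\nabla g(x),\qquad c(x)=\mu(Z^{-1},0). \tag{3.2}$$
2. *We have $DS(x^*)=DG_{11}(x^*)$. For $Y=\operatorname{diag}(Z,O)$ and all $d$,*
$$\nabla_x\ell(x^*,\lambda)=\nabla_xL(x^*,Y,z),\qquad d^\top H(\lambda)d=d^\top\big(\nabla_{xx}^2L(x^*,Y,z)+\Omega(Y)\big)d .$$

*Proof.* By (3.1), the conditions $G\succ O$ and $Y=\mu G^{-1}$ mean that $S\succ O$ and $Y=TZT^\top+\mu N$ with $Z=\mu S^{-1}$. Differentiating the first identity in (3.1) then gives $DG(x)^*Y=DS(x)^*Z+\mu\nabla g(x)$. Thus $\nabla_xL=\nabla_x\ell-\mu\nabla g$, which proves item 1.

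Let $W=DG(x^*)d$. Since $G_{12}(x^*)=O$,

$$S(x^*+d)=G_{11}(x^*+d)-W_{12}G_{22}(x^*)^{-1}W_{12}^\top+o(\|d\|^2).$$

Hence $\ell(x^*+d,\lambda)=L(x^*+d,Y,z)+\frac12d^\top\Omega(Y)d+o(\|d\|^2)$ for $Y=\operatorname{diag}(Z,O)$. These two expansions give item 2. ∎

By item 2, we may identify $\Lambda(x^*)$ with

$$\Lambda=\{\lambda=(Z,z):\ Z\succeq O,\ J^*\lambda=\nabla f(x^*)\}.$$

Let $\mathcal U=\operatorname{Ker}J$. Assumption 1 has three consequences.

- **(A1)** Some $(Z,z)\in\Lambda$ has $Z\succ O$.
- **(A2)** For every $\lambda\in\Lambda$, the matrix $H(\lambda)$ is positive definite on $\mathcal U$.
- **(A3)** If $\lambda=(Z,z)$ satisfies $Z\succeq O$ and $J^*\lambda=0$, then $\lambda=0$.

Indeed, (A1) is the SC. Since $\nabla f(x^*)\in\operatorname{Im}J^*=\mathcal U^\perp$, we have $\mathcal U\subseteq\mathcal C$, so the ESOSC gives (A2). For (A3), the MFCQ gives $Jd^0=(X,0)$ with $X\succ O$. Then $Z\bullet X=\langle J^*\lambda,d^0\rangle=0$ forces $Z=O$, and $\nabla h(x^*)z=0$ forces $z=0$.

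By (A3), $\|J^*\lambda\|$ has a positive lower bound on the compact set $\{\|\lambda\|=1,\ Z\succeq O\}$. Since $Dc$ is continuous, we may shrink $\mathcal B$ so that, for some constant $K$,

$$\|\lambda\|\le K\|Dc(x)^*\lambda\|\qquad(x\in\mathcal B,\ Z\succeq O). \tag{3.3}$$

### 3.3. Existence of the analytic center

An *analytic center* is a maximizer of $\det Z$ over $(Z,z)\in\Lambda$.

**Proposition 1.** *There is exactly one analytic center $\lambda^{\rm a}=(Z_{\rm a},z^{\rm a})$. It is the only $\lambda=(Z,z)$ with*

$$Z\succ O,\qquad J^*\lambda=\nabla f(x^*),\qquad (Z^{-1},0)\in\operatorname{Im}J. \tag{3.4}$$

*Proof.* The convex set $\Lambda$ is compact by (3.3), so the maximum is attained. It is positive by (A1). Strict concavity of $\log\det$ makes the optimal $Z$ unique, and $Z$ determines $z$ by (A3).

The concave function $\lambda\mapsto\log\det Z$ has gradient $(Z^{-1},0)$. A point of $\Lambda$ with $Z\succ O$ maximizes it exactly when this gradient lies in $(\operatorname{Ker}J^*)^\perp=\operatorname{Im}J$. ∎

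We write $Y_{\rm a}=\operatorname{diag}(Z_{\rm a},O)$ and $w^{\rm a}=(x^*,Y_{\rm a},z^{\rm a})$.

### 3.4. Proof of Claim (ii): regularity of the rescaled system

Let $P$ be the orthogonal projector onto $\mathcal U$. Since $\nabla f(x^*)-J^*\lambda\in\mathcal U^\perp$, we have

$$P\nabla_x\ell(x^*,\lambda)=0\quad\text{for every }\lambda\in\mathbb S^p\times\mathbb R^s. \tag{3.5}$$

This is the key observation. The $\mathcal U$-component of the stationarity equation can be divided by $\mu$, just like the constraint equation.

Put $x=x^*+\mu\xi$ and $\theta=(\xi,\lambda)$, and let $\mathcal O$ be the open set of all $(\theta,\mu)$ with $x\in\mathcal B$ and $Z\succ O$. For $\mu\ne0$, system (3.2) is equivalent to $\Phi(\theta,\mu)=0$, where

$$\Phi(\theta,\mu)=\begin{bmatrix}(I-P)\big(\nabla_x\ell(x,\lambda)-\mu\nabla g(x)\big)\\[2pt] \mu^{-1}c(x)-(Z^{-1},0)\\[2pt] \mu^{-1}P\nabla_x\ell(x,\lambda)-P\nabla g(x)\end{bmatrix}\in\mathcal U^\perp\times(\mathbb S^p\times\mathbb R^s)\times\mathcal U .$$

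This is a square system in $\theta$, and $\Phi$ is $C^1$ where $\mu\neq0$. We extend it by

$$\Phi(\theta,0)=\begin{bmatrix}\nabla f(x^*)-J^*\lambda\\[2pt] J\xi-(Z^{-1},0)\\[2pt] PH(\lambda)\xi-P\nabla g(x^*)\end{bmatrix}. \tag{3.6}$$

**Proposition 2.** *The maps $\Phi$ and $D_\theta\Phi$ are continuous on $\mathcal O$. The map $\Phi(\cdot,0)$ has exactly one zero. This zero has the form $\theta^*=(\xi^*,\lambda^{\rm a})$, and $D_\theta\Phi(\theta^*,0)$ is nonsingular.*

*Proof. Continuity.* For a $C^1$ map $\phi$ on $\mathcal B$ with $\phi(x^*)=0$, let

$$\hat\phi(\xi,\mu)=\int_0^1D\phi(x^*+t\mu\xi)\,\xi\,dt=\begin{cases}\mu^{-1}\phi(x^*+\mu\xi),&\mu\ne0,\\ D\phi(x^*)\xi,&\mu=0.\end{cases} \tag{3.7}$$

The integral shows that $\hat\phi$ is continuous. In both cases $D_\xi\hat\phi=D\phi(x^*+\mu\xi)$, which is also continuous. Apply this to $c$ and to each coefficient of the affine function $\lambda\mapsto P\nabla_x\ell(x,\lambda)$. These coefficients are $C^1$ in $x$ and vanish at $x^*$ by (3.5). The remaining terms of $\Phi$ are $C^1$ on all of $\mathcal O$.

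*The zero.* By (3.4), the first two rows of (3.6) vanish for some $\xi$ if and only if $\lambda=\lambda^{\rm a}$. The vectors $\xi$ for which they then vanish form a coset of $\mathcal U$. By (A2), $PH(\lambda^{\rm a})$ maps $\mathcal U$ bijectively onto itself. Hence the third row vanishes at exactly one point $\xi^*$ of this coset.

*The Jacobian.* Let $(u,\eta)$, with $\eta=(V,v)$, lie in the kernel of $D_\theta\Phi(\theta^*,0)$. The first two rows give

$$J^*\eta=0,\qquad Ju=-(Z_{\rm a}^{-1}VZ_{\rm a}^{-1},0).$$

Therefore $0=\langle\eta,Ju\rangle=-\|Z_{\rm a}^{-1/2}VZ_{\rm a}^{-1/2}\|^2$, so $V=O$. It follows that $u\in\mathcal U$, and $\eta=0$ by (A3). The third row now reads $PH(\lambda^{\rm a})u=0$, and (A2) gives $u=0$. ∎

### 3.5. Proof of Claim (iii): convergence in the rescaled variables

**Proposition 3.** *Let $x^k\in\mathcal B$ and $\lambda^k=(Z_k,z^k)$, with $Z_k\succ O$, solve (3.2) for $\mu=\mu_k>0$. If $x^k\to x^*$ and $\mu_k\to0$, then*

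$$\big((x^k-x^*)/\mu_k,\ \lambda^k\big)\to\theta^* .$$

*Proof.* Since $Dc(x^k)^*\lambda^k=\nabla f(x^k)-\mu_k\nabla g(x^k)$, the sequence $\lambda^k$ is bounded by (3.3), and its accumulation points lie in $\Lambda$. Let $t_k=\|x^k-x^*\|+\mu_k$. Every subsequence has a further subsequence along which

$$\lambda^k\to\lambda=(Z,z)\in\Lambda,\qquad (x^k-x^*)/t_k\to d,\qquad \mu_k/t_k\to\tau,$$

where $\|d\|+\tau=1$. It suffices to prove the assertion along such a subsequence.

Divide the equations

$$S(x^k)Z_k=\mu_kI,\qquad h(x^k)=0,\qquad P\nabla_x\ell(x^k,\lambda^k)=\mu_kP\nabla g(x^k)$$

by $t_k$ and pass to the limit. Using $c(x^*)=0$ and (3.5), and writing $X=\lim S(x^k)/t_k\succeq O$, we obtain

$$Jd=(X,0),\qquad XZ=\tau I,\qquad PH(\lambda)d=\tau P\nabla g(x^*). \tag{3.8}$$

Suppose that $\tau=0$. Since $J^*\lambda^{\rm a}=J^*\lambda$,

$$Z_{\rm a}\bullet X=\langle\lambda^{\rm a},Jd\rangle=\langle\lambda,Jd\rangle=Z\bullet X=0 .$$

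As $Z_{\rm a}\succ O$, this forces $X=O$. Then (3.8) gives

$$d\in\mathcal U,\qquad\|d\|=1,\qquad d^\top H(\lambda)d=0, \tag{3.9}$$

which contradicts (A2).

Thus $\tau>0$. By (3.8), $Z\succ O$ and $(d/\tau,\lambda)$ is a zero of $\Phi(\cdot,0)$. By Proposition 2 this zero is $\theta^*$. Finally, $(x^k-x^*)/\mu_k\to d/\tau$. ∎

### 3.6. Main claim I: existence and uniqueness of the central path

**Theorem 1.** *Under Assumption 1, there are $\delta,\bar\mu>0$ and a $C^1$ curve $w(\mu)=(x(\mu),Y(\mu),z(\mu))$, $0<\mu<\bar\mu$, with the following properties.*

1. *For each $\mu\in(0,\bar\mu)$, there is exactly one BKKT triplet with parameter $\mu$ and $\|x-x^*\|<\delta$, namely $w(\mu)$.*
2. *As $\mu\to0$, we have $w(\mu)\to w^{\rm a}$ and $(x(\mu)-x^*)/\mu\to\xi^*$.*

*In particular, $w(\cdot)$ is the only central path on $(0,\bar\mu)$ whose primal part tends to $x^*$.*

*Proof.* Proposition 2 and the implicit function theorem give a neighborhood $\mathcal V$ of $\theta^*$ and a continuous curve $\theta(\mu)=(\xi(\mu),Z(\mu),z(\mu))$, $|\mu|<\bar\mu$, such that $\theta(\mu)$ is the only zero of $\Phi(\cdot,\mu)$ in $\mathcal V$. For small $\bar\mu$, the Jacobian $D_\theta\Phi$ stays nonsingular along this curve, so the curve is $C^1$ for $\mu>0$. Put

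$$x(\mu)=x^*+\mu\xi(\mu),\qquad Y(\mu)=T(x(\mu))Z(\mu)T(x(\mu))^\top+\mu N(x(\mu)).$$

By Lemma 1, $w(\mu)$ is a BKKT triplet for $\mu>0$. Item 2 follows from $\theta(0)=\theta^*$ and $T(x^*)Z_{\rm a}T(x^*)^\top=Y_{\rm a}$.

By Proposition 3, there is $\delta>0$ such that every BKKT triplet with $\mu<\delta$ and $\|x-x^*\|<\delta$ has its rescaled variable $\theta$ in $\mathcal V$. Decrease $\bar\mu$ so that $\bar\mu\le\delta$ and $\|x(\mu)-x^*\|<\delta$ on $(0,\bar\mu)$. Uniqueness of the zero in $\mathcal V$ then gives item 1.

Finally, let $\tilde w$ be a central path on $(0,\bar\mu)$ with $\tilde x(\mu)\to x^*$. The set where $\tilde w=w$ is closed in $(0,\bar\mu)$. By item 1 it equals $\{\mu:\|\tilde x(\mu)-x^*\|<\delta\}$, which is open and nonempty. It is therefore the whole interval. ∎

This proves [6, Theorem 4]. If the data are $C^r$ with $r\geq 2$, then $\Phi$ is $C^{r-1}$ for $\mu>0$, and so is the path.

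### 3.7. Main claim II: unique solvability of the Newton equation

Newton's method for the system $\nabla_xL(w)=0$, $\mathcal L_{G(x)}Y=2\mu I$, $h(x)=0$ uses the linear operator

$$\mathcal A(w)(u,V,v)=\begin{bmatrix}\nabla^2_{xx}L(w)u-DG(x)^*V+\nabla h(x)v\\[2pt] \mathcal L_{G(x)}V+\mathcal L_Y\big(DG(x)u\big)\\[2pt] \nabla h(x)^\top u\end{bmatrix}.$$

For $x$ near $x^*$, define the least-squares multiplier

$$\hat z(x,Y)=-\big(\nabla h(x)^\top\nabla h(x)\big)^{-1}\nabla h(x)^\top\big(\nabla f(x)-DG(x)^*Y\big).$$

This map is continuous, and $\hat z(x^*,Y_{\rm a})=z^{\rm a}$.

**Theorem 2.** *Under Assumption 1, there is $\varepsilon>0$ with the following property. If $0<\mu\le\varepsilon$ and $\|x-x^*-\mu\xi^*\|\le\varepsilon\mu$, then $G(x)\succ O$, and $\mathcal A(x,Y,z)$ is nonsingular whenever*

$$\|Y-\mu G(x)^{-1}\|\le\varepsilon\sqrt\mu,\qquad\|z-\hat z(x,Y)\|\le\varepsilon .$$

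We follow the plan of [6, Proposition 9]. Formula (3.1) and the arithmetic–geometric mean inequality replace the limits of eigenvectors and the blockwise estimates used there.

*Proof.* Write $G=G(x)$ and $N=N(x)$. If $\mu\to0$ and $(x-x^*)/\mu\to\xi^*$, then $S(x)/\mu\to Z_{\rm a}^{-1}$ by (3.6). Hence $G\succ O$ eventually, which proves the first assertion. Moreover, (3.1) gives

$$\mu G^{-1}=M+\mu N,\qquad M,N\succeq O,\qquad M\to Y_{\rm a},\quad N\to G(x^*)^\dagger. \tag{3.10}$$

Suppose that the second assertion fails for every $\varepsilon$. Then there is a sequence as above, whose index we omit, along which $R:=Y-\mu G^{-1}=o(\sqrt\mu)$, $w\to w^{\rm a}$, and $\mathcal A(w)$ has a nonzero kernel vector $(u,V,v)$. Since $\mathcal L_G$ and $\nabla h(x)$ are injective, $u\neq0$. We may thus assume that $\|u\|=1$ and $u\to\bar u$. Then $W:=DG(x)u$ tends to $\bar W:=DG(x^*)\bar u$, and $\nabla h(x^*)^\top\bar u=0$.

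The second row gives $V=-\mu G^{-1}WG^{-1}-\mathcal L_G^{-1}\mathcal L_RW$. Multiply the first row by $u^\top$ and use the third. With $q=\sqrt\mu\,\|G^{-1/2}WG^{-1/2}\|$, the result is

$$0=u^\top\nabla^2_{xx}L(w)u+q^2+(\mathcal L_G^{-1}W)\bullet(\mathcal L_RW). \tag{3.11}$$

In an orthonormal eigenbasis of $G$ with eigenvalues $\sigma_i$, the operator $\mathcal L_G^{-1}$ divides the $(i,j)$ entry by $\sigma_i+\sigma_j\ge2\sqrt{\sigma_i\sigma_j}$. Thus $\|\mathcal L_G^{-1}W\|\le q/(2\sqrt\mu)$, and the last term of (3.11) is $o(1)\,q$. Consequently $q$ is bounded, and

$$q^2\to-\bar u^\top\nabla_{xx}^2L(w^{\rm a})\bar u .$$

On the other hand, (3.10) writes $q^2$ as a sum of three nonnegative terms:

$$q^2=\mu^{-1}\operatorname{tr}(MWMW)+2\operatorname{tr}(MWNW)+\mu\operatorname{tr}(NWNW).$$

The first term is bounded, so $\operatorname{tr}(Y_{\rm a}\bar WY_{\rm a}\bar W)=0$. Hence $\bar W_{11}=O$ and $\bar u\in\mathcal U$. The second term tends to $\bar u^\top\Omega(Y_{\rm a})\bar u$, which is therefore at most $\lim q^2$. By Lemma 1, $\bar u^\top H(\lambda^{\rm a})\bar u\le0$, contradicting (A2). ∎

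**Remark 1.** The region in [6, Theorem 5] is

$$\|x-x^*-\mu\xi^*\|\le\rho\mu\|\xi^*\|,\quad \|Y-\mu G(x)^{-1}\|\le\gamma_1\mu,\quad \|z-\hat z(x,Y)\|\le\gamma_2\mu,$$

with $\gamma_1,\gamma_2$ fixed and $\rho,\mu$ sufficiently small. It lies in the region of Theorem 2, because the vector $\xi^*$ of [6] is the same as ours. Indeed, that vector is the $\xi$-part of a solution $(\xi,V)$ of

$$P\big(\nabla^2_{xx}L(w^{\rm a})\xi-DG(x^*)^*V\big)=0,\quad \mathcal L_{G(x^*)}V+\mathcal L_{Y_{\rm a}}W=2I,\quad\nabla h(x^*)^\top\xi=0,$$

where $W=DG(x^*)\xi$. The blocks of the middle equation are

$$W_{11}=Z_{\rm a}^{-1},\qquad V_{12}=-Z_{\rm a}W_{12}G_{22}(x^*)^{-1},\qquad V_{22}=G_{22}(x^*)^{-1}.$$

Substituting the last two into the first equation gives $PH(\lambda^{\rm a})\xi=P\nabla g(x^*)$. Hence $(\xi,\lambda^{\rm a})$ is the zero of (3.6).

## 4. Concluding remarks and future work

The lack of nondegeneracy does not prevent a direct use of the implicit function theorem, once the constraints and the $\mathcal U$-component of the stationarity equation are divided by $\mu$. The same setup gives two further results.

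The first was conjectured in [6, Section 4]. For nonlinear programs it is [11, Theorem 12].

**Corollary 1.** *The path of Theorem 1 satisfies $\dot x(\mu)\to\xi^*$ as $\mu\to0$.*

The second weakens the ESOSC.

**Proposition 4.** *Theorems 1 and 2 and Corollary 1 remain true if inequality (2.1) is assumed only for the multiplier $(Y_{\rm a},z^{\rm a})$.*

This hypothesis is strictly weaker. For example, minimize $x_2$ subject to $\operatorname{diag}(x_2-2x_1^2,\ x_2+x_1^2)\succeq O$. At $x^*=0$ the SC and the MFCQ hold, $\Lambda=\{Z\succeq O:\operatorname{tr}Z=1\}$, and $\mathcal C=\mathbb Re_1$. The value $e_1^\top H(Z)e_1=4Z_{11}-2Z_{22}$ equals $1$ at $Z_{\rm a}=I/2$ and $-2$ at $\operatorname{diag}(0,1)$.

Strict complementarity remains essential to our argument. Without it, $x(\mu)-x^*$ can have order $\sqrt\mu$, as for minimizing $x^2$ subject to $x\ge0$. We leave open whether a rescaling with several powers of $\mu$ can handle that case.

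## Appendix A. Proofs of the by-products

### A.1. Proof of Corollary 1

For the maps in (3.7) and $\mu\ne0$,

$$\mu\,\partial_\mu\hat\phi(\xi,\mu)=D\phi(x^*+\mu\xi)\xi-\hat\phi(\xi,\mu).$$

This tends to zero as $(\xi,\mu)\to(\xi^*,0)$. The other terms of $\Phi$ are $C^1$ on $\mathcal O$, so $\mu\,\partial_\mu\Phi(\theta(\mu),\mu)\to0$. By Proposition 2,

$$\mu\dot\theta=-(D_\theta\Phi)^{-1}\mu\,\partial_\mu\Phi\to0 .$$

Therefore $\dot x=\xi+\mu\dot\xi\to\xi^*$. ∎

### A.2. Proof of Proposition 4

Property (A2) was used at a multiplier other than $\lambda^{\rm a}$ only to exclude (3.9). It therefore suffices to show, in the notation of that proof, that (3.9) forces $\lambda=\lambda^{\rm a}$. We adapt the usual argument for convergence to the analytic center in the linear case (cf. [5]).

Expand $\ell(\cdot,\lambda^{\rm a})$ to second order about $x^*$, and $\ell(\cdot,\lambda^k)$ about $x^k$. With (3.2), this gives

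$$f(x^k)-f(x^*)-\mu_kZ_{\rm a}\bullet Z_k^{-1}=\tfrac12t_k^2\big(d^\top H(\lambda^{\rm a})d+o(1)\big),$$

$$f(x^*)-f(x^k)+p\mu_k=\mu_k\nabla g(x^k)^\top(x^*-x^k)+\tfrac12t_k^2\big(d^\top H(\lambda)d+o(1)\big).$$

Add the two equations. Since $d^\top H(\lambda^{\rm a})d>0$ and $d^\top H(\lambda)d=0$, the terms containing $t_k^2$ have a positive sum for large $k$. Dividing by $\mu_k$ gives $Z_{\rm a}\bullet Z_k^{-1}\le p+o(1)$. By concavity,

$$\log\det Z_{\rm a}\le\log\det Z_k+Z_k^{-1}\bullet Z_{\rm a}-p\le\log\det Z_k+o(1).$$

Hence $\det Z\ge\det Z_{\rm a}$, and $\lambda=\lambda^{\rm a}$ by Proposition 1. ∎
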